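# ON THE LIKELIHOOD OF REGULARIZED CANONICAL CORRELATION ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

By reading the equations of regularized canonical correlation analysis (RCCA) as an equality of second moments, we give a short proof of the theorem of De Bie and De Moor that RCCA is a stationary point of an expected log likelihood. The proof uses one matrix multiplication and the inequality $\log t\le t-1$. It evaluates neither the likelihood nor its derivatives.

The same argument shows that the stationary point is a global maximum, as those authors conjectured, and identifies all the maximizers.

## 1. INTRODUCTION

This paper concerns the statistical meaning of canonical correlation analysis (CCA) [1] and of its ridge version RCCA [2]. De Bie and De Moor [3, Theorem 4] consider a latent variable model with measurement noise. They show that RCCA gives a stationary point of the log likelihood averaged over that noise, and conjecture that this point is a maximum. Their proof integrates out the latent variables, averages the resulting formula, differentiates it with respect to three matrices, and checks the three equations so obtained.

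For unregularized CCA, maximality is known by two routes. Browne [4] and Bach and Jordan [5] analyze the likelihood equations of a model with any number of latent variables. The shorter textbook route [6], [7, Section 2.1] writes out the Gaussian likelihood, maximizes it over all positive definite covariance matrices, and reparametrizes. It can be adapted to RCCA, since a ridge covariance estimate maximizes a penalized Gaussian likelihood [8]. Its work lies in a matrix optimization problem involving a log determinant and a trace.

Here we avoid that optimization too. Section 2 shows in one line that a Gaussian with the right second moments has the largest expected log likelihood. This device is classical, and we take it from the proof that Gaussians maximize entropy [9, Theorem 9.6.5]. Section 3 shows that the RCCA equations say precisely that the model has the right second moments. That a latent model of this shape reproduces the covariance structure of CCA is also known; see [5] and especially Jendoubi and Strimmer [10]. Our contribution is to combine these two observations into a complete proof of the theorem and the conjecture of [3]. No result from the cited works is assumed.

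**General notation.** We mostly keep the symbols of [3]. The matrices $\Xi$ and $\Sigma$ are diagonal, with entries $\xi_i$ and $\sigma_i$. A *centered Gaussian density* has mean zero and a positive definite covariance matrix.

## 2. FROM EQUAL MOMENTS TO MAXIMAL LIKELIHOOD

We begin with the only inequality that we need.

**Theorem 1** *Let $z$ be a random vector with finite second moments, and let $p$ and $q$ be centered Gaussian densities on the same space. If $q$ has covariance matrix $E\{zz^T\}$, then*

$$E\{\log p(z)\}\le E\{\log q(z)\},$$

*with equality only for $p=q$.*

**Proof.** The function $\log(p/q)$ is a constant plus a quadratic form, so it has the same expectation under the law of $z$ as under $q$. By $\log t\le t-1$,

$$E\Big\{\log\frac{p(z)}{q(z)}\Big\}=\int q\log\frac pq\;\le\;\int (p-q)=0 .$$

Since $\log t<t-1$ for $t\neq1$ and the densities are continuous, equality forces $p=q$. ∎

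The vector $z$ need not be Gaussian. It need not have mean zero either, because $\log(p/q)$ has no linear term.

## 3. FROM REGULARIZED CCA TO EQUAL MOMENTS

We first recall the estimator and the model of [3], and then prove the theorem that connects them.

**Notation.** The data $X,Y\in\mathbf R^{d\times k}$ are fixed and have columns $x_j,y_j$. We write $C_X=XX^T/k$, $C_Y=YY^T/k$ and $C_{XY}=C_{YX}^T=XY^T/k$. Given the noise covariances $\Lambda_X^2$ and $\Lambda_Y^2$, we put

$$A_X=C_X+\Lambda_X^2,\qquad A_Y=C_Y+\Lambda_Y^2,\qquad S=\begin{pmatrix}A_X&C_{XY}\\ C_{YX}&A_Y\end{pmatrix}.$$

### 3.1. The eigenvalue problem

With the eigenvectors collected as the columns of $V_X,V_Y\in\mathbf R^{d\times d}$, the generalized eigenvalue problem of RCCA reads

$$C_{XY}V_Y=A_XV_X\Xi,\qquad C_{YX}V_X=A_YV_Y\Xi. \tag{1}$$

The normalization prescribed in [3] is

$$V_X^TA_XV_X=V_Y^TA_YV_Y=\Xi^{-1}. \tag{2}$$

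A *normalized RCCA solution* is a triple $(V_X,V_Y,\Xi)$ satisfying (1) and (2), with all $\xi_i\in(0,1)$. The last condition says that the proposed variances $\xi_i^{-1}-1$ are defined and positive, which the statement in [3] presupposes. The appendix determines when such a solution exists; the main proof does not use it.

### 3.2. The generative model

The parameter is $\theta=(W_X,W_Y,\Sigma^2)$, where $W_X,W_Y\in\mathbf R^{d\times d}$ are invertible and all $\sigma_i>0$. It ranges over an open subset of $\mathbf R^{2d^2+d}$. A sample without measurement noise is generated by

$$W_X^Tx=c-n_X,\qquad W_Y^Ty=c-n_Y, \tag{3}$$

where $c\sim N(0,I)$ and $n_X,n_Y\sim N(0,\Sigma^2)$ are independent. Thus $(x,y)$ has a centered Gaussian density $p_\theta$, nondegenerate because $\Sigma^2$ is positive definite. Its covariance matrix depends smoothly on $\theta$ and is determined by

$$W_X^TE\{xx^T\}W_X=W_Y^TE\{yy^T\}W_Y=I+\Sigma^2,\qquad W_X^TE\{xy^T\}W_Y=I. \tag{4}$$

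The measurement noise consists of independent Gaussian matrices $D_X$ and $D_Y$. Their columns $d_{X,j}$ and $d_{Y,j}$ have mean zero and covariances $\Lambda_X^2$ and $\Lambda_Y^2$. Model (17) of [3] states that, given this noise, the pairs $(x_j-d_{X,j},\,y_j-d_{Y,j})$ are independent samples from (3). The expected log likelihood is therefore

$$L(\theta)=E_{D_X,D_Y}\Big\{\sum_{j=1}^k\log p_\theta(x_j-d_{X,j},\;y_j-d_{Y,j})\Big\}. \tag{5}$$

As in [3], the latent variables are marginalized inside the logarithm, and the measurement noise is averaged outside it with the data held fixed.

### 3.3. Regularized CCA as a global maximizer

**Theorem 2** *Let $(V_X,V_Y,\Xi)$ be a normalized RCCA solution. Then $\theta^*=(V_X,V_Y,\Xi^{-1}-I)$ is a global maximizer of $L$, and a stationary point of $L$.*

**Proof.** Draw $j$ uniformly from $\{1,\dots,k\}$, independently of the noise, and let $z$ be the column vector $(x_j-d_{X,j},\,y_j-d_{Y,j})$. Then $L(\theta)=kE\{\log p_\theta(z)\}$. As the two noise vectors are centered and uncorrelated, $E\{zz^T\}=S$.

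Multiplying the first equation of (1) by $V_X^T$ and using (2) gives

$$V_X^TC_{XY}V_Y=I. \tag{6}$$

In particular $V_X$ and $V_Y$ are invertible, so $\theta^*$ is a parameter. Now (2) and (6) are the equations (4) for $\theta^*$, with the blocks of $S$ as the moments. Hence $p_{\theta^*}$ has covariance $S$, and Theorem 1 gives $L(\theta)\le L(\theta^*)$ for every $\theta$.

Finally, $L$ is smooth, being a fixed linear combination of the coefficients of the polynomial $\log p_\theta$. Its domain is open, so a maximizer is a stationary point. ∎

This proves Theorem 4 of [3] and the conjecture that follows it. The case $\Lambda_X=\Lambda_Y=0$ is Theorem 3 of [3], with its conjecture.

### 3.4. Interpretation

First, *every maximizer comes from RCCA.* In the setting of Theorem 2, suppose that $L(\theta)=L(\theta^*)$. By Theorem 1, $p_\theta$ has covariance $S$. With $\Xi'=(I+\Sigma^2)^{-1}$, the equations (4) then give (2) for $(W_X,W_Y,\Xi')$, and also

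$$W_X^TC_{XY}W_Y=I=W_X^TA_XW_X\Xi',\qquad W_Y^TC_{YX}W_X=I=W_Y^TA_YW_Y\Xi'.$$

Cancelling $W_X^T$ and $W_Y^T$ yields (1).

Second, *only two moments of the measurement noise matter.* The proof holds unchanged for non-Gaussian noise and for non-diagonal noise covariances.

Third, two details of [3] deserve comment.

- The latent variables are labelled there so that $\sigma_1>\dots>\sigma_d$. This selects an open subset of our parameter set. When the $\xi_i$ are distinct, it contains $\theta^*$ once the columns are sorted. Theorem 2 also allows ties.
- We take the likelihood from its definition, the integral in equation (12) of [3], because the closed form printed there in (12) and (13) has misprints. In (13), the term $\log\det(I+2\Sigma^{-2})$ should have a plus sign, and both determinant terms need a factor $k$. Indeed, each pair of coordinates in (3) has covariance determinant $(1+\sigma_i^2)^2-1=\sigma_i^4(1+2\sigma_i^{-2})$.

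### 3.5. Practical aspects

De Bie and De Moor propose to choose $\Lambda_X$ and $\Lambda_Y$ by solving (1) on a training set for each candidate, and comparing log likelihoods on a test set. The proof above shows that the fitted density is simply $N(0,S)$. Their rule therefore amounts to minimizing

$$\log\det S+\mathrm{tr}(S^{-1}T),$$

where $S$ is formed from the training set and $T$ is the unregularized second moment matrix of the test pairs. The eigenvalue problem has to be solved only once, for the selected candidate.

## 4. CONCLUSIONS

The normalized RCCA equations state that the latent variable model reproduces the second moments of the data perturbed by noise. An expected centered Gaussian log likelihood depends on the data only through these moments, and is largest when they are matched. Global maximality follows directly, and stationarity is a consequence of it.

The argument relies on the model of [3] having enough latent variables to match the moments exactly. It does not replace the analysis of models of lower rank in [4] and [5].

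## 6. APPENDIX - EXISTENCE OF A NORMALIZED SOLUTION

For completeness, we check that the normalization (2) can be achieved. The construction is the usual one by whitening and singular value decomposition (see for instance [10]).

**Theorem 3** *A normalized RCCA solution exists if and only if $S$ is positive definite and $C_{XY}$ is invertible.*

**Proof.** If a solution exists, then $C_{XY}$ is invertible by (6), and $S$ is positive definite because it is the covariance of $p_{\theta^*}$.

Conversely, under these two conditions $A_X$ and $A_Y$ are positive definite, and there is a singular value decomposition

$$A_X^{-1/2}C_{XY}A_Y^{-1/2}=U_X\Xi U_Y^T$$

with all $\xi_i>0$. The matrices

$$V_X=A_X^{-1/2}U_X\Xi^{-1/2},\qquad V_Y=A_Y^{-1/2}U_Y\Xi^{-1/2}$$

satisfy (2). They satisfy (1) because $C_{XY}V_Y=A_X^{1/2}U_X\Xi^{1/2}=A_XV_X\Xi$, and symmetrically. Lastly, let $u$ consist of the $i$-th column of $V_X$ followed by minus the $i$-th column of $V_Y$. Then $0<u^TSu=2\xi_i^{-1}-2$, so $\xi_i<1$. ∎

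The matrix $S$ is automatically positive definite when both noise covariances are. If $C_{XY}$ is singular, some canonical correlation vanishes, and the matrix $\Xi^{-1}-I$ in the statement of [3] is undefined.
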